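# Non-asymptotic model selection for unobserved contact networks from a single epidemic

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of contact networks must often be compared on the basis of an epidemic, without observing any contacts. We consider one SIR epidemic on an unobserved β-model graph with $N$ nodes, bounded expected degrees, and unknown transmission and removal rates. Given a large outbreak, a simple criterion based on infection and removal times selects the data-generating model with high probability, provided the competing degree distributions are separated by $N^{-1/2+C/\log\log N}$. This rate is optimal up to the value of $C$. If the data-generating model has a fixed number of blocks, separation of order $\sqrt{\log N/N}$ suffices, which is optimal even when the network is observed. Boundedness matters: two distributions of propensities with exponential tails and different means can give the same limiting epidemic curve. We apply the results to selecting the number of blocks and detecting the presence of superspreaders.

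**Keywords:** β-model, contact network, SIR epidemic, identifiability, minimax separation rate, superspreader

## 1. Introduction

An important use of network models is to explain how infectious diseases spread. The β-model (Chatterjee et al., 2011) connects nodes $i$ and $j$ independently with probability $\text{logit}^{-1}(\beta_i+\beta_j)$, so that nodes with large propensities $\beta_i$ are potential superspreaders. Eli and Schweinberger (2024) motivated their study of the β-model by the lack of model selection guarantees for diseases that spread by contact. Their guarantee concerns two known parameter vectors and an observed network. In an epidemic, however, the parameters are unknown and the network is rarely observed.

Bayesian methods for this situation were developed by Britton and O'Neill (2002), Groendyke et al. (2011) and, for the β-model, Schweinberger et al. (2022), who named non-asymptotic theory as a direction for future research. It is not evident that a positive theory is possible. Many contacts with a low transmission rate produce almost the same epidemic as few contacts with a high one. Kiss and Simon (2023) and Kiss et al. (2024) found the two hard to separate even when the network has one unknown parameter, whereas the β-model has $N$.

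Existing guarantees address other questions. Netrapalli and Sanghavi (2012) recover a graph from many epidemics. Mossel and Sridhar (2024) find nodes of polynomially large degree from a few epidemics, and Dreveton et al. (2026) study a planted dense subgraph from one. Clum and Mixon (2020) estimate epidemic parameters on locally tree-like graphs. Lalovic and Kiss (2026) show that ordered infection times need not determine a graph up to isomorphism. We know of no result that identifies an unrestricted distribution of bounded propensities together with the transmission rate from one epidemic, or that gives rates for doing so.

We prove that both are identified, give a non-asymptotic guarantee for selecting among arbitrary composite models, and show that its rate is optimal. The main step is to continue the epidemic curve analytically beyond its physical range, where the effects of the network and of the transmission rate separate.

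## 2. Main results

Fix $L>1$ and $\alpha\in(0,1/2)$, and put $\epsilon_N=\sqrt{\log N/N}$. Write $w_i=\sqrt N e^{\beta_i}$, and let $\mathcal B_N$ be the set of $\beta\in\mathbb R^N$ with all $w_i\in[1/L,L]$. A model is any subset $B\subset\mathcal B_N$. Node $i$ has expected degree $\mu_i+O(1/N)$, where $\mu_i=w_i\sum_j w_j/N$. We define the degree distribution of $\beta$, and its separation from a model, by

$$\pi_\beta=\frac1N\sum_{i=1}^N\text{Poisson}(\mu_i),\qquad \delta(\beta,B)=\inf_{\tilde\beta\in B}\|\pi_\beta-\pi_{\tilde\beta}\|_{\rm TV}.$$

At time 0, a fixed nonempty set of at most $\sqrt N$ nodes is infected. Each infectious node transmits along each of its edges at rate $\tau$ and is removed at rate $\gamma$, where $\tau,\gamma\in[1/L,L]$ are unknown. Let $T_i$ and $R_i$ be the infection and removal times of node $i$, both infinite if $i$ escapes infection. Let $S(t)$ be the fraction of susceptible nodes. An outbreak is the event $\mathcal O=\{S(\infty)\le1-2\alpha\}$. Neither the edges nor the sources of infections are observed.

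For a distribution $G$ on $(0,\infty)$ with finite mean and a number $\kappa>0$, define

$$\phi(u)=\int e^{-uv}\,G(dv),\quad m=-\phi'(0),\quad f(u)=m+\phi'(u)-\kappa u,\quad F(\phi(u))=-\phi'(u)f(u).\tag{1}$$

Given $(\beta,\tau,\gamma)$, take $\kappa=\tau+\gamma$ and let $G$ be the empirical distribution of the weights $v_i=\sqrt\tau\,w_i$. The epidemic curve $\sigma$ solves $\sigma'=-F(\sigma)$ with $\sigma(0)=1-\alpha$. This is the edge-based equation for mixed Poisson networks (Volz, 2008, Miller et al., 2012); see Janson et al. (2014) for a law of large numbers for graphs with given degrees.

On $\mathcal O$, let $t_0$ be the first time at which $S\le1-\alpha$, and let $\bar I$ be the mean infectious period of the first $\lceil\alpha N\rceil$ cases. Define

$$\Delta(\beta,\tau,\gamma)=\sup_{0\le t\le1}|S(t_0+t)-\sigma(t)|+|\bar I-1/\gamma|,\tag{2}$$

and let $\Delta(B)$ be its infimum over $\beta\in B$ and $\tau,\gamma\in[1/L,L]$. Given models $B_1,B_2,\dots$ in order of preference, we select the first one with $\Delta(B_k)\le A\epsilon_N$.

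**Theorem 1.** *Let $A\ge A_0(L,\alpha)$. There are constants $C$ and $N_0$ depending on $(L,\alpha,A)$, and constants $C_K$ depending also on $K$, with the following property. For all $N\ge N_0$ and all data-generating $(\beta,\tau,\gamma)$, there is an event of probability at least $1-1/N$ on which, if $\mathcal O$ occurs, $\Delta(\beta,\tau,\gamma)\le A\epsilon_N$ and every $(\tilde\beta,\tilde\tau,\tilde\gamma)$ with $\Delta(\tilde\beta,\tilde\tau,\tilde\gamma)\le2A\epsilon_N$ satisfies*

$$\|\pi_{\tilde\beta}-\pi_\beta\|_{\rm TV}+|\tilde\tau-\tau|\le\delta_N.\tag{3}$$

*Here one can take $\delta_N=N^{-1/2+C/\log\log N}$ for every $\beta\in\mathcal B_N$, and $\delta_N=C_K\epsilon_N$ if $\beta$ has at most $K$ distinct coordinates. In particular, if $\beta\in B_k$ and $\delta(\beta,B_l)>\delta_N$ for all $l<k$, then*

$$\mathrm{pr}\{\mathcal O\text{ occurs and }B_k\text{ is not selected}\}\le1/N.$$

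The threshold depends on neither the number nor the dimensions of the models. The faster rate restricts only the data-generating vector, and the procedure does not use $K$.

The order $\epsilon_N$ cannot be improved by observing the network. Take two vectors with constant coordinates, whose values of $w_i$ differ by $c\epsilon_N$. The Kullback–Leibler divergence between the joint laws of network and epidemic is $O(c^2\log N)$. If $\mathrm{pr}(\mathcal O)$ is bounded away from 0, error probabilities $1/N$ require a divergence of at least a fixed multiple of $\log N$, which fails for small $c$.

For unrestricted $\beta$, the degrees of an observed network estimate $\pi_\beta$ at rate $N^{-1/2}$. The next result shows that the additional factor in Theorem 1 is the price of not observing them.

**Theorem 2.** *Fix $\tau$, $\gamma$ and $1/L\le w_-<w_+\le L$, and let node 1 be the only initial case. There are $c>0$, models $B_1,B_2\subset\mathcal B_N$ with all $w_i\in[w_-,w_+]$, and priors on them, such that*

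$$\inf_{\beta\in B_1}\delta(\beta,B_2)\ge N^{-1/2+c/\log\log N}$$

*for large $N$, while the total variation distance between the two marginal laws of $(T_i,R_i)_{i\le N}$ tends to 0.*

Thus, for any procedure, the two probabilities of an outbreak with a wrong selection sum to at least $\mathrm{pr}(\mathcal O)-o(1)$. This holds although $\tau$ and $\gamma$ are known and all infection and removal times are observed, with node labels.

Theorem 1 rests on the fact that $F$ determines $(G,\kappa)$ when $G$ has compact support in $(0,\infty)$ (Lemma 5). No polynomial moment condition can replace this assumption, even if $\tau$ and $\gamma$ are known.

**Theorem 3.** *For every $\kappa>0$, there are distributions $G$ and $\tilde G$ on $(0,\infty)$ with exponential tails and different means such that $F=\tilde F$ on $(0,1]$. Both are supercritical, that is, their second moments exceed $\kappa$.*

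The two networks have different mean degrees $m^2/\tau$. Theorem 3 concerns limiting curves and makes no claim about the fluctuations around them.

The constants in Theorem 1 come from compactness arguments and are not explicit. The findings of Kiss and Simon (2023) suggest that they can be large. Latent periods and non-exponential infectious periods are not covered.

## 3. Examples

### 3.1. Forward selection of the number of blocks

Let $B_K$ consist of the vectors in $\mathcal B_N$ with at most $K$ distinct coordinates, so that the blocks, their sizes and their propensities are all unknown. If $\beta\in B_1$, Theorem 1 requires no separation. If $\beta\in B_K$ with $K\ge2$, its final conclusion holds under the beta-min condition

$$\min_{c_1,\dots,c_{K-1}}\ \frac1N\sum_{i=1}^N\prod_{k=1}^{K-1}(\mu_i-c_k)^2>C_K'\,\epsilon_N.\tag{4}$$

To see this, suppose that some $\tilde\beta\in B_{K-1}$ has $\Delta(\tilde\beta,\tilde\tau,\tilde\gamma)\le2A\epsilon_N$. The moments of the $\mu_i$ are the derivatives at 1 of the generating function of $\pi_\beta$. By (10) below, the first $2K$ moments under $\beta$ and $\tilde\beta$ differ by $O(\epsilon_N)$. Taking the $c_k$ to be the values of the $\tilde\mu_i$ contradicts (4) when $C_K'$ is large.

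### 3.2. Presence of superspreaders

For $K=2$, the left side of (4) is the variance of the $\mu_i$. Suppose that $s\le N/2$ nodes have a value of $\mu_i$ exceeding that of the others by $d$. Given an outbreak, the two-block model is selected over the homogeneous model with high probability as soon as $sd^2>2C_2'\sqrt{N\log N}$. One epidemic therefore reveals a vanishing fraction of nodes with a bounded excess of contacts, without knowledge of the transmission rate.

## 4. Appendix

Put $a=L^{-3/2}$, $b=L^{3/2}$, $\bar u=bL$ and $r_0=3\bar u+1$. Let $\Theta$ be the set of pairs $\theta=(G,\kappa)$ with $G$ a distribution on $[a,b]$ and $\kappa\in[2/L,2L]$. It is compact under weak convergence, and the entire function $\phi$ depends continuously on $\theta$, locally uniformly on $\mathbb C$.

A tilde marks quantities belonging to a second pair $\tilde\theta$. We write

$$\|g\|_r=\max_{|z|\le r}|g(z)|,\qquad \rho=\|\tilde\phi-\phi\|_{r_0}+|\tilde\kappa-\kappa|,\qquad u_0=\phi^{-1}(1-\alpha).$$

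Positive constants $c,C$ may change from line to line. Note that $f(0)=0$ and $f''\le-c$ on $[0,\bar u]$, uniformly over $\Theta$.

We begin with five auxiliary results. Let $\mathcal I(t)$ be the set of infectious nodes, and define

$$y(t)=\frac1N\sum_{i\in\mathcal I(t)}v_ie^{-\tau(t-T_i)},\qquad u(t)=\int_0^ty(s)\,ds\le\frac m\tau\le\bar u.$$

**Proposition 4.** *With probability at least $1-1/(2N)$, for all $t\ge0$,*

$$|S(t)-\phi(u(t))|+|y(t)-f(u(t))|\le C\epsilon_N.$$

*Proof.* Suppose $i$ is infectious and $j$ is susceptible at time $t$. The edge indicator $Y_{i,j}$ enters the likelihood of the epidemic up to time $t$ only through the factor $\exp\{-\tau(t-T_i)Y_{i,j}\}$. In the filtration of the infection and removal times, $j$ is therefore infected with intensity

$$\lambda_j(t)=\tau\sum_{i\in\mathcal I(t)}\text{logit}^{-1}\{\beta_i+\beta_j-\tau(t-T_i)\}=v_j\,y(t)\{1+O(1/N)\}.\tag{5}$$

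The processes $X_j(t)=1\{T_j>t\}\exp(\int_0^t\lambda_j)$ are uniformly bounded martingales with bounded predictable variations and no common jumps. For $k\in\{0,1\}$ and $x\in[0,\bar u]$, the martingale

$$\frac1N\sum_jv_j^ke^{-v_jx}\{X_j(t)-X_j(0)\}$$

thus has jumps and predictable variation $O(1/N)$.

A martingale starting at 0, with jumps at most $J$ and predictable variation at most $V$, leaves $[-z,z]$ with probability at most $2\exp\{-z^2/(2V+2Jz)\}$ (van de Geer, 1995, Lemma 2.1). Apply this on a grid of $x$ with mesh $1/N$. With probability at least $1-1/(4N)$, the martingales above are $O(\epsilon_N)$ uniformly in $t$ and $x$. Taking $x=u(t)$, and noting that $X_j(0)=1$ for all but $\sqrt N$ nodes, gives

$$S(t)=\phi(u(t))+O(\epsilon_N),\qquad\frac1N\sum_{T_j\le t}v_j=m+\phi'(u(t))+O(\epsilon_N).$$

Finally,

$$y(t)=\frac1N\sum_{T_j\le t}v_j-\tau u(t)-\frac1N\sum_{R_j\le t}v_je^{-\tau(R_j-T_j)}.$$

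The last term has compensator $\gamma u(t)$, and the compensated process has jumps and predictable variation $O(1/N)$. One more application of the martingale inequality completes the proof. □

**Lemma 5.** *If $\theta,\tilde\theta\in\Theta$ and $F=\tilde F$ on a nondegenerate interval, then $\theta=\tilde\theta$.*

*Proof.* The map $\phi:\mathbb R\to(0,\infty)$ is an analytic bijection with $\phi'<0$. Hence $F$ and $\tilde F$ are real analytic and agree on all of $(0,\infty)$.

For $s\ge2$, put $x(s)=-\phi^{-1}(s)$ and $h(s)=-\phi'(-x(s))$. Then $x'=1/h$, $as\le h\le bs$, and $ax\le\log s\le bx$. The identity

$$h(m-h+\kappa x)=\tilde h(\tilde m-\tilde h+\tilde\kappa\tilde x)$$

gives $h^2-\tilde h^2=O(s\log s)$, so $h-\tilde h=O(\log s)$ and $\tilde x'-x'=O(s^{-2}\log s)$. Thus $\tilde x-x=x_*+O(s^{-1}\log s)$ for some real $x_*$. Since $|(\log\tilde\phi)'|\le b$ on $\mathbb R$, it follows that $\tilde\phi(-x-x_*)=s+O(\log s)$.

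Consequently, $H(u)=\phi(u)-\tilde\phi(u-x_*)$ is $O(1+|u|)$ on the negative real axis. It is also of exponential type and bounded on the closed right half-plane. The Phragmén–Lindelöf principle, applied to $H(u)/(1-u)$ in the two left quadrants, gives $H(u)=O(1+|u|)$ on $\mathbb C$. So $H$ is affine, and it vanishes because $H(+\infty)=0$. Now $H(0)=0$ forces $x_*=0$. Hence $G=\tilde G$, and (1) gives $\kappa=\tilde\kappa$. □

To obtain rates, we linearize. Put $q(u)=m+2\phi'(u)-\kappa u$. For an entire function $\psi$ and $\nu\in\mathbb R$, define

$$\mathcal D_\theta(\psi,\nu)=-q\,(\phi'\psi'-\phi''\psi)-\kappa\phi'\psi+(\phi')^2\{\psi'(0)+\nu u\}.\tag{6}$$

It is essential that the next lemma makes no assumption on the growth of $\psi$.

**Lemma 6.** *If $\theta\in\Theta$, $\psi$ is entire, $\psi(0)=0$ and $\mathcal D_\theta(\psi,\nu)=0$, then $\psi=0$ and $\nu=0$.*

*Proof.* Constants in this proof may depend on $\psi$ and $\nu$. The meromorphic function $\eta=\psi/\phi'$ satisfies

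$$q\eta'+\kappa\eta=\psi'(0)+\nu u.\tag{7}$$

A zero of $\phi'$ is not real, so $q=m-\kappa u\ne0$ there. Comparing orders of poles in (7) shows that $\eta$ is entire. We show that it has finite order, and then that it is constant.

*Step 1: for large $r$, no path in $\{|q|<2\}$ joins the circles $|u|=r$ and $|u|=r^6$.* We adapt Lindelöf's argument on asymptotic values. If there were such a path, we could take it to be a simple arc crossing the annulus. It avoids the negative real axis, where $|q|$ grows exponentially, and the closed right half-plane, where $|\phi'|\le m$. By symmetry, we may assume that it lies in the second quadrant. Let $\Omega$ be the part of the quarter annulus between the arc and the imaginary axis.

The function $Q=q/(m-\kappa u)$ is $O(1/r)$ on the arc and $1+O(1/r)$ on the imaginary side of $\Omega$. Thus $W=Q(1-Q)$ is $O(1/r)$ on both, and $|W|\le e^{3b|u|}$ on the annulus. Put $\zeta=e^{-3\pi i/4}u/r^2$. On $\Omega$ we have $|\arg\zeta|\le\pi/4$, and hence

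$$\mathrm{Re}(\zeta^{3/2}+\zeta^{-3/2})\ge(|\zeta|^{3/2}+|\zeta|^{-3/2})/3.$$

The right side is at least $|u|/3$ on both circles. Therefore $W\exp\{-12b(\zeta^{3/2}+\zeta^{-3/2})\}$ is $O(1/r)$ on the boundary of $\Omega$, and so throughout $\Omega$. In particular, $W=O(1/r)$ at points of $\Omega$ with $|u|=r^2$.

Now follow the circle $|u|=r^2$ from the imaginary axis until it first meets the arc. Along the way $|Q|$ takes the value $1/2$, and there $|W|\ge1/4$. This is a contradiction.

*Step 2: $\eta$ has finite order.* Since $q$ is of exponential type, it has a Taylor polynomial $p$ of degree $O(r^6)$ with $\|p-q\|_{r^6}\le1/2$. Let $E$ be the component of $\{|u|\le r\}\cup\{|p|\le1\}$ that contains 0. It is semialgebraic, hence path connected, and by Step 1 it lies in $\{|u|<r^6\}$.

Let $\Gamma$ be the boundary of the unbounded component of $\mathbb C\setminus E$. It is connected, contains the point $r$, and consists of finitely many arcs of $\{|u|=r\}$ and $\{|p|=1\}$. A line meets $\{|p|=1\}$ in at most $2\deg p$ points, so Crofton's formula shows that $\Gamma$ has length $O(r^{12})$.

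Call a ray from 0 good if $|q|\ge\kappa|u|/2$ eventually along it. On a good ray, (7) gives $|\eta'|\le2|\eta|/|u|+C$, so $\eta=O(|u|^2)$. Every ray in the right half-plane is good; in particular, $\eta(r)=O(r^2)$.

On $\Gamma$ we have $|p|\ge1$, so $|q|\ge1/2$ and $|\eta'|\le2\kappa|\eta|+Cr^6$. Gronwall's inequality along $\Gamma$ and the maximum principle give $\|\eta\|_r\le\exp(Cr^{12})$.

*Step 3: $\eta=0$.* We use the following theorem (Ahlfors and Heins, 1949; Boas, 1954, Section 7.2). If $g\not\equiv0$ is entire, of exponential type and bounded on the imaginary axis, then for almost all $|\vartheta|<\pi/2$,

$$\lim_{r\to\infty}r^{-1}\log|g(-re^{i\vartheta})|=\cos\vartheta\,\limsup_{r\to\infty}r^{-1}\log|g(-r)|.$$

For $g=\phi'$, the upper limit is at least $a>0$. Thus almost every ray is good. By Step 2, the Phragmén–Lindelöf principle applies in sufficiently narrow sectors between good rays. It gives $\eta=O(|u|^2)$ at infinity, so $\eta$ is a polynomial.

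Since $q$ is not rational, (7) forces $\eta'=0$. Hence $\eta=\eta(0)=0$, so $\psi=0$ and $\nu=0$. □

**Lemma 7.** *There are $r_1\ge r_0$ and $C$ such that*

$$\|\psi\|_{r_0}+|\nu|\le C\,\|\mathcal D_\theta(\psi,\nu)\|_{r_1}$$

*for all $\theta\in\Theta$, all $\nu\in\mathbb R$ and all entire $\psi$ with $\psi(0)=0$.*

*Proof.* Otherwise there are $\theta_n\to\theta$, $\nu_n\to\nu$ and $\psi_n$ with $\|\psi_n\|_{r_0}+|\nu_n|=1$ and $\|\mathcal D_{\theta_n}(\psi_n,\nu_n)\|_n\to0$. The numbers $\psi_n'(0)$ are bounded.

Take any circle centered at 0 on which the limit function $q\phi'$ has no zero. Since $q(0)\phi'(0)=m^2$, a segment free of zeros joins it to 0. On the segment and the circle, (6) is a first-order linear equation for $\psi_n$, with bounded coefficients and, for large $n$, a leading coefficient bounded away from 0. By Gronwall's inequality, the $\psi_n$ are uniformly bounded on the circle, and hence inside it.

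By Montel's theorem, a subsequence converges locally uniformly to an entire function $\psi$. It satisfies $\psi(0)=0$, $\mathcal D_\theta(\psi,\nu)=0$ and $\|\psi\|_{r_0}+|\nu|=1$, contrary to Lemma 6. □

The next proof combines polynomial extrapolation (see Demanet and Townsend, 2019) with the passage from linear to nonlinear stability of Stefanov and Uhlmann (2009). Hermite interpolation was used to compare mixing distributions by Wu and Yang (2020).

**Proposition 8.** *For every $c_0>0$, there are $D_0$, $C$ and $C_K$ with the following property. Suppose $\theta,\tilde\theta\in\Theta$, $f(u_0)\ge c_0$, $0<D\le D_0$ and $\sup_{[0,1]}|\tilde\sigma-\sigma|\le D$. Then $\rho\le D^{1-C/\log\log(1/D)}$. If $G$ has at most $K$ atoms, then $\rho\le C_KD$.*

*Proof.* The function $x=\phi^{-1}\circ\sigma$ solves $x'=f(x)$ and stays in $[0,\bar u]$; likewise for $\tilde x$. During $[0,1]$, $x$ traverses an interval $U=[u_0,u_0+c]$ on which $f\ge c_0/2$. So $\sigma=\tilde\sigma$ would imply $F=\tilde F$ on $\phi(U)$. By Lemma 5 and compactness, $\rho\to0$ uniformly as $D\to0$.

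Put $\psi=\tilde\phi-\phi$, $\nu=\tilde\kappa-\kappa$, $\mathcal D=\mathcal D_\theta(\psi,\nu)$ and $\Phi=F\circ\phi=-\phi'f$. On $[0,\bar u]$, Cauchy's estimates give

$$\tilde\Phi-\Phi=-\psi'f-\phi'\{\psi'-\psi'(0)-\nu u\}+O(\rho^2),\qquad \tilde F'\circ\tilde\phi=\Phi'/\phi'+O(\rho).$$

The first two derivatives of $\tilde F$ are uniformly bounded on $[e^{-b\bar u},1]$. Expanding $\tilde F(\tilde\phi-\psi)$ and comparing with (6), we obtain

$$(\tilde F-F)\circ\phi=\tilde\Phi-\Phi-\psi\,\Phi'/\phi'+O(\rho^2)=\mathcal D/\phi'+O(\rho^2).\tag{8}$$

Subtracting the integral equations of $\sigma$ and $\tilde\sigma$ shows that $\int_0^t(\tilde F-F)(\sigma(s))\,ds=O(D)$ for $t\le1$. By (8), $\int_{u_0}^u\mathcal D/(\phi'f)=O(D+\rho^2)$ for $u\in U$. An integration by parts then shows that the entire function $H(u)=\int_{u_0}^u\mathcal D$ is $O(D+\rho^2)$ on $U$.

Let $M$ be any number with $|\nu|\le M$ and $|\psi(z)|\le Me^{2b|z|}$ on $\mathbb C$. Then $|H(z)|\le CMe^{C|z|}$. The Taylor polynomial of $H$ of degree $n-1$ therefore approximates $H$ to within $MC^n/n!$ on $\{|z|\le r_1+1\}$. By Lagrange interpolation at equally spaced points, a polynomial of this degree is bounded on that disc by $C^n$ times its maximum on $U$. Cauchy's estimate for $\mathcal D=H'$ and Lemma 7 yield

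$$\rho\le C^n\,(D+\rho^2+M/n!)\qquad\text{for all }n\ge1.\tag{9}$$

We may always take $M=C$. Put $D_*=\max(D,\rho^2)$, and choose the least $n$ with $n!\ge1/D_*$. Then (9) gives $\rho\le D_*^{1-C/\log\log(1/D_*)}$. If $D_0$ is small, the right side is less than $\sqrt{D_*}$. Hence $\rho^2<D_*$, so $D_*=D$. This proves the first claim.

Now let $G$ be supported on points $z_1,\dots,z_K\in[a,b]$, and put $P(v)=\prod_k(v-z_k)^2$. Hermite interpolation gives

$$e^{-zv}=h_z(v)+P(v)\,g_z(v),$$

where $h_z$ is a polynomial of degree less than $2K$. By the integral formula for divided differences, the coefficients of $h_z$ and the values of $g_z$ on $[a,b]$ are at most $C_K(1+|z|)^{2K}e^{b|z|}$ in modulus.

The first $2K$ moments of $G$ and $\tilde G$ differ by at most $C_K\rho$. Since $P\ge0$ and $\int P\,dG=0$, we also have $\int|P|\,d\tilde G\le C_K\rho$. Thus we may take $M=C_K\rho$ in (9). Choose $n$, depending on $K$, with $C^nC_K/n!\le1/2$. The second claim follows because $\rho^2\le D$. □

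*Proof of Theorem 1.* Assign independent exponential infectious periods to the cases in their order of infection. With probability at least $1-1/(2N)$, the mean of the first $\lceil\alpha N\rceil$ periods is within $C\epsilon_N$ of $1/\gamma$. We work on the intersection of this event, the event of Proposition 4, and $\mathcal O$.

Since $y$ is eventually 0, we have $f(u(\infty))\ge-C\epsilon_N$ and $\phi(u(\infty))\le1-2\alpha+C\epsilon_N$. As $|\phi'|\le b$ on $[0,\infty)$, both $u_0$ and $u(\infty)-u_0$ are at least $\alpha/(2b)$ for large $N$. From $f(0)=0$ and $f''\le-c$, we conclude that $f(u_0)\ge c_0$ for a constant $c_0>0$.

Moreover, $u(t_0)=u_0+O(\epsilon_N)$ and $u'=f(u)+O(\epsilon_N)$. Gronwall's inequality and Proposition 4 give $S(t_0+t)=\sigma(t)+O(\epsilon_N)$ on $[0,1]$. Hence $\Delta(\beta,\tau,\gamma)\le A_0\epsilon_N$.

If $\Delta(\tilde\beta,\tilde\tau,\tilde\gamma)\le2A\epsilon_N$, then Proposition 8 applies with $D=3A\epsilon_N$. Also $|\tilde\gamma-\gamma|\le C\epsilon_N$, so $|\tilde\tau-\tau|\le\rho+C\epsilon_N$. The generating function of $\pi_\beta$ is $\phi((1-z)m/\tau)$, and the choice of $r_0$ gives

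$$\max_{|z|\le2}\Big|\sum_{k\ge0}\{\pi_{\tilde\beta}(k)-\pi_\beta(k)\}z^k\Big|\le C(\rho+\epsilon_N).\tag{10}$$

Thus $|\pi_{\tilde\beta}(k)-\pi_\beta(k)|\le C2^{-k}(\rho+\epsilon_N)$, and summing over $k$ proves (3).

Finally, $\Delta(B_k)\le A\epsilon_N$ because $\beta\in B_k$. If $\Delta(B_l)\le A\epsilon_N$ for some $l<k$, then (3) would give $\delta(\beta,B_l)\le\delta_N$, which is excluded. □

*Proof of Theorem 2.* We use priors with matching moments, as in Lepski et al. (1999). The difficulty is that each weight also affects the infection times of the other nodes.

*Step 1: the models.* Write $\sqrt\tau\,[w_-,w_+]=[\bar v-h,\bar v+h]$. Let $G_0$ be uniform on this interval, and let $P_n$ be the Legendre polynomial of degree $n$ transplanted to it, so that $|P_n|\le1$. Rodrigues' formula and $n$ integrations by parts give

$$J(x):=\int e^{-xv}P_n(v)\,G_0(dv)=\frac{(-hx)^n}{(2n+1)!!}\int e^{-xv}\,\omega_n(dv),\tag{11}$$

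where $\omega_n$ is the distribution on the same interval with density proportional to $\{h^2-(v-\bar v)^2\}^n$. Put $x_1=(\bar v+h)/\tau$ and $x_2=2\bar v/\tau>x_1$, and choose

$$n=\Big\lfloor\frac{\log N}{20\log\log N}\Big\rfloor,\qquad d=\frac{n^2(hx_1)^n}{(2n+1)!!}=N^{-1/20+o(1)},\qquad\xi_*=\frac1{nd\sqrt N}\to0.$$

By (11), $|J|+|J'|+|J''|\le Cd$ on $[0,x_1]$.

For $0\le\xi\le\xi_*$, draw the weights $v_i$ independently from $G_\xi=(1+\xi P_n)G_0$, which has mean $\bar v$. The generating function of $\pi_\beta$ at $-1$ is $\phi(2m/\tau)$. By Chebyshev's inequality, it lies within $n/\sqrt N$ of $\int e^{-x_2v}G_\xi(dv)$ with probability tending to 1. Let $B_1$ and $B_2$ be these events for $\xi=0$ and $\xi=\xi_*$, with the conditioned priors. The two integrals differ by

$$\xi_*|J(x_2)|\ge cn^{-3}(x_2/x_1)^n/\sqrt N,$$

which gives the stated separation.

Conditioning changes the laws of the data $X=(T_i,R_i)_{i\le N}$ by $o(1)$ in total variation, so we work with the unconditioned priors. The score of $X$ with respect to $\xi$ is $E_\xi\{\sum_is(v_i)\mid X\}$, where $s=P_n/(1+\xi P_n)$ and $|s|\le2$. It suffices to prove that, uniformly in $\xi$,

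$$E_\xi\Big|E_\xi\Big\{\sum_{i\ne1}s(v_i)\ \Big|\ X\Big\}\Big|\le Cd\sqrt N=N^{9/20+o(1)}.\tag{12}$$

Integrating over $\xi$ then bounds the total variation distance by $C/n$.

*Step 2: the constant and linear parts of the score.* Let $\mathcal G_t$ be generated by the epidemic up to time $t$ and the weights of the nodes infected by then. Let $\mathcal H_i$ record the same information up to and including time $T_i$, except for $v_i$.

By (5), the conditional law of $v_i$ given $\mathcal H_i$ has a $G_\xi$-density proportional to

$$v^{1\{T_i<\infty\}}\,e^{-vu(T_i)}\,\{1+O(1/N)\},\qquad\text{where }u(T_i)\le x_1.$$

Conditioning also on the other weights $v_{-i}$ does not change this law, because up to time $T_i$ the weight $v_i$ enters the likelihood only through $\lambda_i$.

Since $s\,dG_\xi=P_n\,dG_0$, the bounds on $J$ show that $s(v_i)$ and $v_is(v_i)$ have conditional means $O(d)$. The conditional variance of $v_i$ is bounded below. Linear regression on $v_i$, given $\mathcal H_i$, therefore gives

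$$s(v_i)=\chi_i+Z_i+Z_i^\perp.$$

Here $\chi_i=E\{s(v_i)\mid\mathcal H_i\}$ and the centered linear term $Z_i$ are $O(d)$. The residual $Z_i^\perp$ is bounded and conditionally orthogonal to 1 and $v_i$. On $\{T_i=\infty\}$, the last two terms have conditional mean 0 given $X$, so we replace them by 0 there.

Taken in order of infection, the $Z_i$ are martingale differences, and so are the $Z_i^\perp$. The variable $\chi_i$ is the terminal value of the bounded martingale

$$E\{s(v_i)\mid\mathcal G_t\}-(Z_i+Z_i^\perp)1\{T_i\le t\}.$$

This martingale starts at 0, has finite variation, and jumps only at $T_i$. Hence the $\chi_i$ are centered and uncorrelated. Both $\sum_i\chi_i$ and $\sum_iZ_i$ thus have $L^2$ norm $O(d\sqrt N)$.

*Step 3: residuals of nodes with $y(T_i-)<N^{-1/3}$.* By (5), the expected number of such infected nodes is at most

$$bN\,E\int1\{y(t)<N^{-1/3}\}\,du(t).$$

Apply Proposition 4 conditionally on the weights. On its event, the indicator vanishes unless $|f(u(t))|\le2N^{-1/3}$. Since $f''\le-c$, such values of $u$ form a set of measure $O(N^{-1/6})$. The expected number is therefore $O(N^{5/6})$. Membership in this group is $\mathcal H_i$-measurable, so the sum of the $Z_i^\perp$ over the group has $L^2$ norm $O(N^{5/12})$.

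*Step 4: residuals of nodes with $y(T_i-)\ge N^{-1/3}$.* Condition on $\mathcal H_i$ and $v_{-i}$, and let $\ell_v$ be the density of the rest of the epidemic when $v_i=v$. Because $Z_i^\perp$ is orthogonal to affine functions of $v_i$, Taylor's formula bounds the conditional expectation of $|E(Z_i^\perp\mid X,v_{-i})|$ by $C\sup_v\|\partial_v^2\ell_v\|_1$.

Let dots denote derivatives in $v$. Differentiating the point process likelihood twice gives

$$\ddot\ell_v/\ell_v=M_1^2-[M_1]+M_2.$$

Here $M_1$ and $M_2$ are the compensated sums of $\dot\lambda_j/\lambda_j$ and $\ddot\lambda_j/\lambda_j$ over later infections, and $[M_1]$ is the quadratic variation of $M_1$. At time $T_i+t<R_i$, (5) gives $|\dot\lambda_j|\le Ce^{-\tau t}/N$ and $|\ddot\lambda_j|\le Ce^{-\tau t}/N^2$. Both vanish after $R_i$. Hence

$$\|\partial_v^2\ell_v\|_1\le C\,E_v\int_0^{R_i-T_i}\frac{e^{-2\tau t}}{Ny(T_i+t)}\,dt+\frac CN.$$

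Let $V_t$ be the sum of those terms of $Ny(T_i-)$ whose nodes are still infectious at time $T_i+t$. While $i$ is infectious, $Ny(T_i+t)\ge e^{-\tau t}(a+V_t)$. The variable $V_t$ is independent of $R_i$, has mean at least $e^{-\gamma t}N^{2/3}$, and has variance at most $b\,EV_t$. Chebyshev's inequality gives $E(a+V_t)^{-1}\le C/EV_t$.

Since $\mathrm{pr}(R_i-T_i>t)=e^{-\gamma t}$, we obtain $\|\partial_v^2\ell_v\|_1\le CN^{-2/3}$. By Jensen's inequality, these nodes together contribute $O(N^{1/3})$ to the left side of (12). As $1/3<5/12<9/20$, this proves (12). □

*Proof of Theorem 3.* Multiplying both measures and $\kappa$ by the same constant preserves the identity $F=\tilde F$. So does multiplying the weights by $t$ and $\kappa$ by $t^2$. Both operations preserve supercriticality. It therefore suffices to find two finite measures of equal mass for $\kappa=1/5$.

*Step 1: construction.* For a large constant $M$ and small $\varepsilon>0$, put

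$$P(x)=\Big(1+\frac xM\Big)^{-2}\Big(\frac34+\frac1{4(1+x)}\Big),\qquad Q(x)=2P(x)+\frac x5-1-\varepsilon.$$

The function $P$ is the Laplace transform of a probability density $p_0$ with $e^vp_0(v)\ge c\min(v,1)$.

For $\varepsilon=0$ and $M$ large, $(1+x)Q$ has no zero with $\mathrm{Re}\,x\ge-1$. Indeed, when $|x|\ge30$ we have $|P|\le1$ and $|Q|\ge3$. When $|x|\le30$, $(1+x)Q$ converges uniformly, as $M\to\infty$, to

$$(1+x)\Big(\frac12+\frac1{2(1+x)}+\frac x5\Big).$$

This equals $1/2$ at $x=-1$, and elsewhere its second factor has real part at least $3/10$.

Fix such an $M>2$. Since $Q$ is rational, there is $d\in(0,1/4)$ such that, for all small $\varepsilon$, the function $1/Q$ is analytic on $\{\mathrm{Re}\,x\ge-1-2d\}$. On this half-plane, $1/(5Q)=1/(x+2)+O(|x+2|^{-2})$ uniformly in $\varepsilon$. Define

$$k(x)=x+10\varepsilon\Big\{\exp\Big(\int_0^x\frac{dz}{5Q(z)}\Big)-1\Big\},\qquad\text{so that}\qquad Qk'=2P+\frac k5-1+\varepsilon.\tag{13}$$

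For a real constant $k_\infty=1+O(\varepsilon)$, we have

$$k(x)=k_\infty x+O(\varepsilon),\qquad k'(x)=k_\infty+O(\varepsilon/|x+2|).\tag{14}$$

Thus $k$ is injective, maps $[0,\infty)$ onto itself and, by Rouché's theorem, has an inverse on $\{\mathrm{Re}\,x\ge-1-d\}$. Put

$$g=\frac{2Pk'}{1+k'},\qquad\tilde g=\frac{2P}{1+k'}\circ k^{-1}.$$

*Step 2: positivity.* The following argument applies to both $g$ and $\tilde g$. On $\{\mathrm{Re}\,x\ge-1-d\}$, the function has one simple pole, at a real point $-\lambda=-1+O(\varepsilon)$. Since $(x+1)P(x)$ is rational and $O(1/|x+2|)$ there, (14) gives

$$(x+\lambda)g(x)-(x+1)P(x)=\frac{c_\varepsilon}{x+2}+O(\varepsilon|x+2|^{-2}),\qquad c_\varepsilon=O(\varepsilon).$$

By inversion along $\mathrm{Re}\,x=-1-d$, the right side is the Laplace transform of a real function of size $O(\varepsilon e^{-(1+d)v})$. Similarly, $(x+1)P(x)$ is the transform of a function of size $O(e^{-(1+d)v})$. Division by $x+\lambda$ corresponds to convolution with $e^{-\lambda v}$. Hence $g$ is the transform of a function $p$ with

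$$e^{\lambda v}p(v)=e^vp_0(v)+O(\varepsilon\min(v,1)).$$

For small $\varepsilon$, $p$ is positive. So $G(dv)=p(v)\,dv/v$ is a finite measure with an exponential tail and $\phi'=-g$. Define $\tilde G$ from $\tilde g$ in the same way.

*Step 3: the curves agree.* From $g=k'\,(\tilde g\circ k)$, we obtain $\phi=\tilde\phi\circ k$ on $[0,\infty)$. In particular, the masses are equal. Since $k'(0)=(1+\varepsilon)/(1-\varepsilon)$, we have $m=1+\varepsilon$ and $\tilde m=1-\varepsilon$. Using $g+\tilde g\circ k=2P$ and (13),

$$f=\tilde g\circ k-Q,\qquad\tilde f\circ k=g-Qk'=k'f.$$

Therefore $gf=(\tilde g\tilde f)\circ k$, which is the identity $F=\tilde F$. Finally, $\tilde f'(0)=f'(0)\to-P'(0)-1/5>0$ as $\varepsilon\to0$, so both measures are supercritical. □
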